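# The Critical Margin for Information Filtering in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the filtering bounds of Cesa-Bianchi, Conconi and Gentile can be improved when the dimension is unrestricted, as it is with kernels. Instances and target are unit vectors, and the mean of each label is their inner product. This mean has absolute value at least $\gamma$, and the filter knows $\gamma$ and the horizon $n$. The answer changes abruptly at $\gamma=1/3$. For fixed $\gamma\le 1/3$, the minimax regret has order between $\sqrt n$ and $\sqrt{n\ln n}$. For fixed $1/3<\gamma<1$, it is asymptotic to $m(\gamma)\ln n/\ln\frac{1+\gamma}{1-\gamma}$, where the integer $m(\gamma)$ is given by an explicit recursion and diverges like $(\gamma-1/3)^{-3/2}$. At the same margin, the best regret of deterministic linear-threshold filters on adaptive streams drops from linear to logarithmic. Finally, with no margin assumption, we show that instances of relevance probability at least $q$ can be separated from those of probability at most $p$ (for fixed $0<p<q<1$) with logarithmically many errors if and only if $q>2p$.

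## 1 Introduction

A news alert service learns the interests of a reader only from the stories it delivers. To find out whether an unfamiliar kind of story is wanted, it must risk delivering some that are not. When stories are described by a very large vocabulary, or through a kernel, there may be no end to the unfamiliar kinds. We want to know when the cost of this exploration nevertheless stays logarithmic.

We work in the model of Cesa-Bianchi, Conconi and Gentile [6]. At time $t$ the filter sees a unit vector $\boldsymbol x_t$ and either forwards or discards it. Only forwarding reveals the label $Y_t\in\{-1,1\}$, whose mean is $\boldsymbol u^\top\boldsymbol x_t$ for an unknown unit vector $\boldsymbol u$. The regret is the expected number of wrong judgements in excess of those made with knowledge of $\boldsymbol u$. Two bounds are given in [6]. The regret is $O(\ln n)$ if all instances have the same fixed relevance probability. It is $O(N\sqrt n\ln n/\gamma)$ for arbitrary instances in $\mathbb R^N$ with $|\boldsymbol u^\top\boldsymbol x_t|\ge\gamma$. The rule RIDGE-FIL of [6], which can be run with kernels and whose threshold depends only on the time and on a count, was designed to carry the first analysis over to the general model. It was left without a bound.

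We determine exactly when a logarithmic bound holds independently of the dimension. Let $R_n(\gamma)$ be the minimax regret at margin $\gamma$. We prove that $R_n(\gamma)\ge\lfloor\sqrt n\rfloor/25$ for $\gamma\le1/3$, whereas for $1/3<\gamma<1$

$$
\lim_{n\to\infty}\frac{R_n(\gamma)}{\ln n}=\frac{m(\gamma)}{\ln\frac{1+\gamma}{1-\gamma}},\qquad\text{with}\quad m(\gamma)\sim\frac{8\pi}{27\sqrt3}\Big(\gamma-\frac13\Big)^{-3/2}\ \text{ as }\gamma\downarrow\frac13 .
$$

The integer $m(\gamma)$ is computed exactly for every $\gamma$.

Work following [6] obtained polylogarithmic bounds under a margin condition for linear bandits and selective sampling [1, 7], and studied filtering of i.i.d. instances [5]. The bounds in [1, 7] grow with the dimension, or with a log-determinant that can be linear in $n$. The general bounds in [8, 18] multiply an eluder dimension by a measure of the complexity of regression, which for the Hilbert ball is polynomial in $n$. The best dimension-free guarantee we know of is $O(\sqrt{n\ln n}/\gamma)$, which follows from the expert construction used for agnostic apple tasting [11, 16]. Hard examples at small constant margins are known in active learning [12]. We know of no earlier work that locates the transition or gives the rate above it. A threshold at $1/3$ also appears in [3], for PAC learning of distance-based classes in general metric spaces. That is a different phenomenon, since halfspaces in Hilbert space are PAC learnable at every positive margin.

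Section 2 fixes the model. In Section 3 we remove the label noise and solve the geometric problem that remains. In Section 4 we restore the noise and find the minimax regret. We then show that, on adaptive streams, a deterministic linear-threshold rule with a count-based threshold can have logarithmic regret exactly when $\gamma>1/3$. We end with a form of the transition that needs no margin. Our filters can be run with kernels, but their constants are large and we make no claim about their practical performance.

## 2 Model, notation and basic tools

Instances $\boldsymbol x_t$ and the target $\boldsymbol u$ are unit vectors in an infinite-dimensional real Hilbert space. The vectors $\boldsymbol e_0,\boldsymbol e_1,\dots$ are orthonormal. Given the past, $\boldsymbol x_t$ and the filter's decision, the label $Y_t$ has mean $\Delta_t=\boldsymbol u^\top\boldsymbol x_t$. A stream is *fixed* if it is chosen in advance. It is *adaptive* if $\boldsymbol x_t$ may depend on $\boldsymbol u$ and on earlier instances, decisions and labels. It has *margin* $\gamma\in(0,1)$ if $|\Delta_t|\ge\gamma$ for all $t$.

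Write $\widehat Y_t=1$ for forwarding, $\widehat Y_t=-1$ for discarding, and $\{\phi\}$ for the indicator of $\phi$. We set $\mathrm{SGN}(0)=1$. As in [6], the regret is

$$
\sum_{t=1}^n\Big(\mathbb P(\widehat Y_t\ne Y_t)-\mathbb P(\mathrm{SGN}(\Delta_t)\ne Y_t)\Big)=\mathbb E\sum_{t=1}^n|\Delta_t|\,\{\widehat Y_t\ne\mathrm{SGN}(\Delta_t)\}.\tag{1}
$$

We define $R_n(\gamma)$ as the infimum, over randomized filters that know $n\ge2$ and $\gamma$, of the supremum of (1) over targets and fixed streams with margin $\gamma$. From now on, constants in $O(\cdot)$ are absolute. We put

$$
b=\sqrt{1-\gamma^2},\qquad \lambda=\ln\frac{1+\gamma}{1-\gamma},\qquad \kappa=\frac{9\gamma^2-1}{4}.
$$

Let $\boldsymbol v,\boldsymbol z$ be unit vectors with $\boldsymbol v^\top\boldsymbol z\le-\gamma$, and let $\boldsymbol v^\top\boldsymbol w\ge a\ge0$ and $\|\boldsymbol w\|^2\le\rho$. Splitting $\boldsymbol w$ and $\boldsymbol z$ into their components along and orthogonal to $\boldsymbol v$ gives

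$$
\boldsymbol w^\top\boldsymbol z\le-a\gamma+b\sqrt{\rho-a^2}.\tag{2}
$$

We use the following standard facts (see [14]).

- *Ville's inequality.* A nonnegative supermartingale started at $c$ ever reaches $y$ with probability at most $c/y$.
- *Hoeffding's lemma.* A $\{-1,1\}$-valued $Y$ satisfies $\mathbb E e^{\theta(\mathbb EY-Y)}\le e^{\theta^2/2}$.
- *The Bretagnolle–Huber inequality.* For every event $G$, $P(G)+Q(G^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

We also need the expert construction of [4], applied to the Perceptron.

**Lemma 1** *For integers $T,M$ there are at most $(T+1)^M$ deterministic rules, called experts, with the following properties. Each assigns a sign $h_j$ to the $j$-th term of a sequence of vectors, for $j\le T$, using only $\boldsymbol\xi_1,\dots,\boldsymbol\xi_j$. Suppose that $\|\boldsymbol\xi_j\|\le r$ and $\sigma_j\boldsymbol v^\top\boldsymbol\xi_j\ge\mu>0$ for all $j$ in a set $I\subseteq\{1,\dots,T\}$, where $\sigma_j=\pm1$ and $\lfloor r^2\|\boldsymbol v\|^2/\mu^2\rfloor\le M$. Then some expert has $h_j=\sigma_j$ for all $j\in I$.*

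*Proof.* There is one expert for each $J\subseteq\{1,\dots,T\}$ with $|J|\le M$. It starts from $\boldsymbol w=\boldsymbol 0$ and outputs $\mathrm{SGN}(\boldsymbol w^\top\boldsymbol\xi_j)$ if $j\notin J$. If $j\in J$, it outputs the opposite sign $h_j$ and adds $h_j\boldsymbol\xi_j$ to $\boldsymbol w$. Take for $J$ the set of mistakes of the Perceptron on $(\boldsymbol\xi_j,\sigma_j)_{j\in I}$. By [15], it has at most $r^2\|\boldsymbol v\|^2/\mu^2$ elements. $\square$

For unit instances and margin $\gamma>1/3$, we may take $M=8$.

## 3 A noise-free model

Suppose first that forwarding $\boldsymbol x_t$ reveals $\mathrm{SGN}(\Delta_t)$, and that the filter may never discard an instance with $\Delta_t>0$. How many instances with $\Delta_t<0$ must it forward?

Call unit vectors $\boldsymbol z_1,\dots,\boldsymbol z_k$ a *chain* if there are $\boldsymbol v_0,\dots,\boldsymbol v_k$ of norm at most $1$ such that, for $1\le i\le k$,

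$$
\boldsymbol v_0^\top\boldsymbol z_i\ge\gamma,\qquad \boldsymbol v_i^\top\boldsymbol z_j\ge\gamma\ \ (j<i),\qquad \boldsymbol v_i^\top\boldsymbol z_i\le-\gamma .
$$

The chain is *tight* if all these relations are equalities and all the $\boldsymbol v_i$ are unit vectors. Chains are a margin version of eluder sequences [17] and of the width-one trees of [16].

Consider the rule that forwards whenever some target consistent with the past gives the instance margin at least $\gamma$. Its mistakes, negated, form a chain. Conversely, on a negated tight chain with target $\boldsymbol v_0$, every instance must be forwarded, because at time $i$ the target could be $\boldsymbol v_i$. So we need the maximal length of a chain.

The computation takes place in a plane. For $0\le s\le b$ let

$$
g(s)=s^2-bs+2\gamma^2=(s-b/2)^2+\kappa,\qquad D(s)=(b-s)^2+4\gamma^2 .
$$

On this range $g<D\le4$ and $|g'|\le1$. The point of the line $(1-\eta)(\gamma,s)+\eta(-\gamma,b)$ nearest to the origin has $\eta=g(s)/D(s)$. Its squared norm is

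$$
\gamma^2+s^2-\frac{g(s)^2}{D(s)}\;=\;\gamma^2+\frac{4\gamma^2(bs-\gamma^2)}{D(s)}.\tag{3}
$$

For $bs\ge\gamma^2$ this equals $\gamma^2+f(s)^2$, where

$$
f(s)=2\gamma\sqrt{\frac{bs-\gamma^2}{(b-s)^2+4\gamma^2}} .
$$

The function $f$ is increasing, and $f(s)\le s$ by (3). Let $s_1=b$, and put $s_{i+1}=f(s_i)$ as long as $bs_i\ge\gamma^2$. We define $m(\gamma)$ to be the number of terms of this sequence. For example, $m=1$ for $\gamma>1/\sqrt2$, $m=2$ for $(\sqrt5-1)/2<\gamma\le1/\sqrt2$, and $m(1/2)=6$.

**Theorem 2** *For every positive integer $k\le m(\gamma)$ there is a tight chain of length $k$ in $\mathbb R^{k+1}$. No chain is longer than $m(\gamma)$. The number $m(\gamma)$ is finite if and only if $\gamma>1/3$, and $m(\gamma)\sim\frac{8\pi}{27\sqrt3}(\gamma-1/3)^{-3/2}$ as $\gamma\downarrow1/3$.*

*Proof. Finiteness.* If $\gamma>1/3$, then $g\ge\kappa>0$. By (3), each step lowers $s_i^2$ by at least $\kappa^2/4$, so the sequence ends. If $\gamma\le1/3$, then $g$ has the root $s^*=b/2+\sqrt{-\kappa}<b$. It satisfies $bs^*=(s^*)^2+2\gamma^2>\gamma^2$ and $f(s^*)=s^*$. By monotonicity $s_i\ge s^*$ for all $i$, and the sequence never ends.

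*Construction.* We maintain a vector $\boldsymbol c_i$ such that $\|\boldsymbol c_i\|^2=\gamma^2+s_i^2$ and $\boldsymbol z_j-\boldsymbol c_i\perp\boldsymbol c_i$ for all $j\le i$. The vectors $\boldsymbol c_i,\boldsymbol z_1,\dots,\boldsymbol z_i$ will lie in the span of $\boldsymbol e_1,\dots,\boldsymbol e_i$. Start from $\boldsymbol z_1=\boldsymbol c_1=\boldsymbol e_1$ and $\boldsymbol v_1=-\gamma\boldsymbol e_1+b\boldsymbol e_0$.

For $i<k$, consider the plane spanned by $\boldsymbol c_i$ and $\boldsymbol e_{i+1}$. Each of $\boldsymbol z_1,\dots,\boldsymbol z_i$ has orthogonal projection $\boldsymbol c_i$ on this plane. Choose orthonormal coordinates in it such that $\boldsymbol c_i=(\gamma,s_i)$, and set $\boldsymbol v_{i+1}=(1,0)$ and $\boldsymbol z_{i+1}=(-\gamma,b)$. The equalities required of $\boldsymbol v_{i+1}$ hold.

Let $\boldsymbol c_{i+1}$ be the point nearest to the origin on the line through $\boldsymbol c_i$ and $\boldsymbol z_{i+1}$. It has the right norm by (3). It is orthogonal to $\boldsymbol z_{i+1}-\boldsymbol c_{i+1}$, to $\boldsymbol c_i-\boldsymbol c_{i+1}$, and to $\boldsymbol z_j-\boldsymbol c_i$ for $j\le i$. So the invariant is preserved. Finally, let $\boldsymbol v_0$ be $\gamma\boldsymbol c_k/\|\boldsymbol c_k\|^2$ plus a multiple of $\boldsymbol e_0$ that makes it a unit vector.

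*Optimality.* Let $\gamma>1/3$ and take any chain of length $k$. We show by induction on $i\le k$ that $s_i$ is defined and that the convex hull of $\boldsymbol z_1,\dots,\boldsymbol z_i$ contains a point $\boldsymbol c_i$ with $\|\boldsymbol c_i\|^2\le\gamma^2+s_i^2$. For $i=1$ take $\boldsymbol c_1=\boldsymbol z_1$.

For $i<k$, apply (2) with $\boldsymbol v=\boldsymbol v_{i+1}/\|\boldsymbol v_{i+1}\|$ and $a=\gamma$. This gives $\boldsymbol c_i^\top\boldsymbol z_{i+1}\le bs_i-\gamma^2$. Expanding squares, we get for every $\eta\in[0,1]$

$$
\|(1-\eta)\boldsymbol c_i+\eta\boldsymbol z_{i+1}\|\le\|(1-\eta)(\gamma,s_i)+\eta(-\gamma,b)\| .
$$

The choice $\eta=g(s_i)/D(s_i)\in(0,1)$ yields a point $\boldsymbol c_{i+1}$ whose squared norm is at most (3) with $s=s_i$. On the other hand, $\|\boldsymbol c_{i+1}\|\ge\boldsymbol v_0^\top\boldsymbol c_{i+1}\ge\gamma$. Hence $bs_i\ge\gamma^2$, so $s_{i+1}$ is defined and the induction continues. Thus $k\le m(\gamma)$.

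*Asymptotics.* Fix a small $\delta>0$, assume $0<\kappa\le\delta^2$, and let $I=[b/2-\delta,b/2+\delta]$. Outside $I$ we have $g\ge\delta^2$, so by (3) only $O(\delta^{-4})$ terms lie outside $I$. For $s\in I$,

$$
s-f(s)=\frac{g(s)^2}{D(s)(s+f(s))},\qquad D(s)=\frac23+O(\delta),\qquad s+f(s)=\frac{2\sqrt2}3+O(\delta).
$$

Since $g(s)\le2\delta^2$ and $|g'|\le1$, the function $g$ varies by a factor $1+O(\delta^2)$ on $[f(s),s]$. Therefore

$$
\int_{f(s)}^s g^{-2}=(1+O(\delta))\,\frac9{4\sqrt2}.
$$

The first term not exceeding $b/2+\delta$ is at least $f(b/2+\delta)\ge b/2+\delta/2$. The sequence does not stop inside $I$, where $bs$ is close to $4/9$. So the intervals $[s_{i+1},s_i]$ with $s_i\in I$ cover $[b/2-\delta/2,b/2+\delta/2]$. Their integrals thus sum to $\int_{\mathbb R}(y^2+\kappa)^{-2}dy=\frac\pi2\kappa^{-3/2}$, up to $O(\delta^{-3})$. It follows that

$$
m(\gamma)=(1+O(\delta))\,\frac{2\sqrt2\,\pi}{9}\,\kappa^{-3/2}+O(\delta^{-4}).
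$$

Let $\gamma\downarrow1/3$, using $\kappa\sim\frac32(\gamma-1/3)$, and then let $\delta\downarrow0$. $\square$

## 4 Filtering with noisy labels

With noise, each member of a chain poses its own testing problem. We quantify this by a change of measure in the manner of [13]. Let $\pi_{\boldsymbol v}(\boldsymbol x)=(1+\boldsymbol v^\top\boldsymbol x)/2$ be the relevance probability of $\boldsymbol x$ under $\boldsymbol v$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. For $0<p<q<1$, a *$(p,q)$-error* consists of forwarding an instance with $\pi_{\boldsymbol u}\le p$ or discarding one with $\pi_{\boldsymbol u}\ge q$.

**Lemma 3** *Let $k\le n$, and let $\boldsymbol a_1,\dots,\boldsymbol a_k,\boldsymbol u_0,\dots,\boldsymbol u_k$ be unit vectors. Suppose that $\boldsymbol a_j$ has relevance probability $q$ under $\boldsymbol u_j$, and $p$ under $\boldsymbol u_0$ and under every $\boldsymbol u_i$ with $i>j$. Then there are $k+1$ pairs of a target and a fixed stream, with all relevance probabilities in $\{p,q\}$, such that any filter making at most $K$ expected $(p,q)$-errors on each pair satisfies*

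$$
8K\ge\lfloor n/k\rfloor\exp\big(-K\,\mathrm{kl}(p,q)/k\big).
$$

*In particular, $K\ge k/(8+\mathrm{kl}(p,q))$ if $k=\lfloor\sqrt n\rfloor$.*

*Proof.* Let block $j$ consist of $L=\lfloor n/k\rfloor$ copies of $\boldsymbol a_j$. With target $\boldsymbol u_0$, present all $k$ blocks. With target $\boldsymbol u_i$, present the first $i$ blocks. In both cases repeat the last instance until time $n$.

Let $F_i$ count the instances forwarded in block $i$. Since $\sum_i\mathbb E_0F_i\le K$, some $i$ has $\mathbb E_0F_i\le K/k$. Up to the end of block $i$, the experiments with $\boldsymbol u_0$ and $\boldsymbol u_i$ differ only in the law of the labels of that block. By the chain rule, their relative entropy is $\mathrm{kl}(p,q)\,\mathbb E_0F_i$. By Markov's inequality, $\mathbb P_0(F_i>L/2)$ and $\mathbb P_i(F_i\le L/2)$ are each at most $2K/L$. The Bretagnolle–Huber inequality now gives the first claim. The second follows from $L\ge k$ and $e^{-y}\ge1-y$. $\square$

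The next two filters store some of the examples they forward. They always decide whether to store an example before seeing its label. We write $(\boldsymbol\xi_j,y_j)$ for the $j$-th stored example, and set $\sigma_j=\mathrm{SGN}(\boldsymbol u^\top\boldsymbol\xi_j)$ and $d_j=|\boldsymbol u^\top\boldsymbol\xi_j|\ge\gamma$. For an expert $h$ run on the stored sequence, define the running sums

$$
X^h=\sum_{j:\,h_j\ne\sigma_j}\sigma_jy_j,\qquad W^h=\sum_{j:\,h_j\ne\sigma_j}d_j .
$$

Thus $X^h$ is the number of stored labels that contradict $h$ minus the number that contradict $\sigma$. Conditionally on everything that precedes $y_j$,

$$
\mathbb E[\sigma_jy_j]=d_j,\qquad \mathbb E\,e^{-a\sigma_jy_j}=\cosh a-d_j\sinh a .\tag{4}
$$

### 4.1 Minimax filtering

On a general stream no instance need be repeated, so the testing problems cannot be handled one at a time. The filter in Figure 1 keeps every target that is not far behind the best one, and forwards optimistically.

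> **Algorithm:** LIST-FIL.
> **Parameters:** $n$, $\gamma>1/3$. Let $T$ be the least positive integer with $T>30\,m(\gamma)\ln(n(T+1)^8)$. Let $H=(T+1)^8$ and $B=\ln(nH)/\lambda$.
> **Initialization:** The store is empty.
> Loop for $t=1,\dots,n$:
>
> 1. Let $V$ be the set of $\boldsymbol v$ with $\|\boldsymbol v\|\le1$ and $|\boldsymbol v^\top\boldsymbol\xi_j|\ge\gamma$ for all stored $\boldsymbol\xi_j$. Let $\mathrm{err}(\boldsymbol v)$ count the stored examples with $y_j\boldsymbol v^\top\boldsymbol\xi_j<0$. Let $C$ be the set of $\boldsymbol v\in V$ with $\mathrm{err}(\boldsymbol v)\le\min_V\mathrm{err}+B$.
> 2. Forward $\boldsymbol x_t$ if and only if some $\boldsymbol v\in C$ has $\boldsymbol v^\top\boldsymbol x_t\ge\gamma$.
> 3. Store a forwarded example if some $\boldsymbol v\in C$ has $\boldsymbol v^\top\boldsymbol x_t\le-\gamma$ and fewer than $T$ examples are stored.

Figure 1: The filter LIST-FIL, analyzed in Theorem 4.

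By Lemma 1, the vectors in $V$ induce at most $H$ sign patterns on the store. Each round therefore reduces to $O(H)$ hard-margin quadratic programs on at most $T+1$ points. Both numbers are polynomial in $m(\gamma)$ and $\ln n$.

**Theorem 4** *If $\gamma\le1/3$, then*

$$
\lfloor\sqrt n\rfloor/25\le R_n(\gamma)\le4\sqrt{n\ln(n+1)}/\gamma .
$$

*If $1/3<\gamma<1$, then, with $m=m(\gamma)$ and $\ell=\ln(2m\ln n)$,*

$$
\frac m\lambda\ln\frac n{70\,m^2\ln n}\;\le\;R_n(\gamma)\;\le\;\frac m\lambda\ln n+O\Big(m\big(\ell+\sqrt{\ell\ln n}\big)\Big).
$$

*In the second case the lower bound holds already in $\mathbb R^{m+1}$, and LIST-FIL attains the upper bound even on adaptive streams with margin $\gamma$.*

*Proof. Lower bounds.* A tight chain satisfies the hypothesis of Lemma 3 with $\boldsymbol a_j=-\boldsymbol z_j$, $\boldsymbol u_i=\boldsymbol v_i$, $p=(1-\gamma)/2$ and $q=(1+\gamma)/2$. Here $\mathrm{kl}(p,q)=\gamma\lambda$, and each error contributes $\gamma$ to the regret.

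At margin $1/3$ there are tight chains of every length. Hence, for $\gamma\le1/3$,

$$
R_n(\gamma)\ge R_n(1/3)\ge\lfloor\sqrt n\rfloor/(24+\ln2).
$$

For $\gamma>1/3$ we may assume $n\ge m$, since otherwise the claimed bound is negative. With $k=m$, the worst-case regret $R$ of any filter satisfies $R\ge\frac m\lambda\ln\frac{\gamma n}{16mR}$. If $R\ge\frac m\lambda\ln n$ we are done. Otherwise, bound $R$ inside the logarithm by $\frac m\lambda\ln n$ and use $\gamma\lambda>(\ln 2)/3>16/70$.

*Upper bound for $\gamma\le1/3$.* This part is standard (cf. [16]). Run the experts of Lemma 1 on the whole stream, with $T=n$ and $M=\lfloor\gamma^{-2}\rfloor$. One of them outputs $\mathrm{SGN}(\Delta_t)$ throughout. Give reward $(1+Y_t)/2$ to forwarding and $1/2$ to discarding, so that (1) is twice the regret in rewards against that expert. With two actions and $H'$ experts, Exp4 has expected regret at most $2\sqrt{n\ln H'}$ [14, Theorem 18.1].

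*Upper bound for $\gamma>1/3$.* Use the experts of Lemma 1 with $M=8$ and the $T$ of Figure 1. At every time $\boldsymbol u\in V$, and the signs of any $\boldsymbol v\in V$ on the store agree with those of some expert.

First we show that $\boldsymbol u$ stays in $C$. Since $d_j\ge\gamma=(\cosh\lambda-1)/\sinh\lambda$, equation (4) shows that $e^{-\lambda X^h}$ is a supermartingale. If $\boldsymbol u\notin C$, then $X^h<-B$ for some $h$. By Ville's inequality, this ever happens with probability at most $He^{-\lambda B}=1/n$.

Next we show that members of $C$ rarely disagree with $\boldsymbol u$ on the store. Fix $0<\theta\le1/3$. By Hoeffding's lemma and $d_j>1/3$, the process

$$
\exp\Big(\theta\big((1-\tfrac32\theta)W^h-X^h\big)\Big)
$$

is a supermartingale. Let $Z_\theta\ge0$ be the maximum of its exponent over all experts and times. Then $\mathbb P(Z_\theta\ge y)\le He^{-y}$, and so $\mathbb EZ_\theta\le\ell':=1+\ln H$. An expert that matches some $\boldsymbol v\in C$ has $X^h\le B$, because $\boldsymbol u\in V$. Since $(1-\frac32\theta)^{-1}\le1+3\theta$, such an expert satisfies

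$$
W^h\le W_\theta:=(1+3\theta)(B+Z_\theta/\theta).\tag{5}
$$

We now claim that, on every run,

$$
\sum_jd_j\le m\,(W_\theta+1).\tag{6}
$$

The argument is a weighted form of the pigeonhole argument in [17]. When $\boldsymbol\xi_i$ is stored, $C$ contains vectors on both sides of it. So some $\boldsymbol v_i\in C$ has $\sigma_i\boldsymbol v_i^\top\boldsymbol\xi_i\le-\gamma$. Let $Q_i$ be the set of $j<i$ with $\sigma_j\boldsymbol v_i^\top\boldsymbol\xi_j<0$. By (5), $\sum_{j\in Q_i}d_j\le W_\theta$. For every other $j<i$ we have $\sigma_j\boldsymbol v_i^\top\boldsymbol\xi_j\ge\gamma$, since $\boldsymbol v_i\in V$.

As $d_i\le1$, we can successively choose sets $I_i\subseteq[0,W_\theta+1]$ of Lebesgue measure $d_i$, with $I_i$ disjoint from $I_j$ for all $j\in Q_i$. For any point $\omega$, the vectors $\sigma_i\boldsymbol\xi_i$ with $\omega\in I_i$ form a chain, with $\boldsymbol v_0=\boldsymbol u$. By Theorem 2, $\omega$ lies in at most $m$ of the sets. Integrating over $\omega$ proves (6).

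Take $\theta=1/3$. With probability at least $1-1/n$ we have $Z_{1/3}\le\ln(nH)$. Then $W_{1/3}\le9\ln(nH)$, because $\lambda>\ln2$. By (6), at most $3m(9\ln(nH)+1)<T$ examples are stored, so the store never fills.

Hence, outside an event of probability $2/n$, every instance with $\Delta_t>0$ is forwarded and every forwarded instance with $\Delta_t<0$ is stored. By (1) and (6), the regret is at most

$$
2+m+m(1+3\theta)(B+\ell'/\theta)
$$

for every $\theta\le1/3$. With $\theta=\min\{1/3,\sqrt{\ell'/(3B)}\}$, this is at most $2+m(1+B+6\ell'+2\sqrt{3B\ell'})$. Finally $T=O(m\ln(mn))$, so $\ell'=O(\ell)$ and $B=(\ln n)/\lambda+O(\ell)$. $\square$

For $\gamma>1/\sqrt2$ the constant is $1/\lambda$, the Lai–Robbins constant [13] for a single repeated instance. In general, above the critical margin, the full model costs asymptotically as much as $m(\gamma)$ copies of the restricted model of [6].

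### 4.2 Linear-threshold filtering

A *linear-threshold filter* chooses a vector $\boldsymbol w$ and a number $\tau$ before seeing $\boldsymbol x_t$, and forwards if and only if $\boldsymbol w^\top\boldsymbol x_t\ge\tau$. Following [6], we would like $\tau$ to depend only on a count.

The count matters. RIDGE-FIL compares a ridge regression margin with $-\sqrt{5\ln t/N_{t-1}}$, where $N_{t-1}$ counts all forwarded instances. It has linear regret on a fixed stream with margin $1/\sqrt2$. To see this, let $\boldsymbol u=(\boldsymbol e_1+\boldsymbol e_2)/\sqrt2$, and present $n/2$ copies of $\boldsymbol e_1$ followed by $n/2$ copies of $\boldsymbol e_2$. A run that forwards fewer than $n/4$ copies of $\boldsymbol e_1$ has already made $n/4$ wrong decisions. On any other run, the first copy of $\boldsymbol e_2$ is forwarded and has label $-1$ with constant probability. Its estimated margin is then $-1/3$, and for large $n$ it is never forwarded again.

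The filter in Figure 2 counts only the instances of small margin. It performs a slow version of Gilbert's minimum-norm iteration [9], on labels cleaned by a weighted vote as in [4].

> **Algorithm:** COUNT-FIL.
> **Parameters:** $n$, $\gamma>1/3$. Let $\beta=\lceil360\ln(n+1)\rceil$ and $A=576\beta$.
> **Schedule:** $r_0=b$, $\ g_k=g(r_k)$, $\ \eta_k=g_k/A$, $\ r_{k+1}=\max\{0,\,r_k-g_k^2/(4A)\}$, $\ \tau_k=r_k(r_k+b)/2$.
> **Vote:** The vote on a newly stored instance is the weighted majority of the experts of Lemma 1 ($T=n$, $M=8$). An expert contradicted by $e$ earlier stored labels has weight $2^{-e/2}$.
> **Initialization:** Forward and store the first $3A$ instances. Let $\boldsymbol w_0$ be their average, each multiplied by its vote. Set $k=0$.
> Loop for $t=3A+1,\dots,n$:
>
> 1. Forward $\boldsymbol x_t$ if and only if $\boldsymbol w_k^\top\boldsymbol x_t\ge-\tau_k$.
> 2. If $|\boldsymbol w_k^\top\boldsymbol x_t|\le\tau_k$, store the example and let $\widehat y$ be its vote. Set $\boldsymbol w_{k+1}=(1-\eta_k)\boldsymbol w_k+\eta_k\widehat y\boldsymbol x_t$ and $k\leftarrow k+1$.

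Figure 2: The deterministic linear-threshold filter COUNT-FIL, analyzed in Theorem 5.

**Theorem 5** *If $\gamma>1/3$, COUNT-FIL has regret $O((\gamma-1/3)^{-3/2}\ln n)$ on every adaptive stream with margin $\gamma$. If $\gamma\le1/3$, every deterministic linear-threshold filter has regret at least $n/6$ for some target and some adaptive stream in $\mathbb R^3$ with margin $\gamma$.*

*Proof.* Let $\gamma>1/3$, and call the vote on $\boldsymbol\xi_j$ wrong if it differs from $\sigma_j$. The weights are proportional to the terms of $\Phi=\sum_h2^{-X^h/2}$. We always have $\Phi\ge1$, because some expert agrees with $\sigma$. By (4), the term of an expert with $h_j\ne\sigma_j$ is multiplied in expectation by at most $2\sqrt2/3<0.95$. The other terms do not change. When the vote is wrong, the disagreeing experts hold at least half of the weight, so $\Phi$ is multiplied in expectation by at most $0.975\le e^{-1/40}$. Hence $\Phi\exp(\#\text{wrong votes}/40)$ is a supermartingale started at no more than $(n+1)^8$. With probability at least $1-1/n$ there are at most $\beta$ wrong votes, and we assume this from now on.

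On $[0,b]$ we have $0<g<2$ and $|g'|\le1$. Therefore

$$
|g(s)-g_k|\le\eta_kg_k/4\qquad\text{for }s\in[r_{k+1},r_k].\tag{7}
$$

Let $\rho_k=\gamma^2+r_k^2$, so that $\tau_k=\rho_k-g_k/2$ and $br_k-\gamma^2=\rho_k-g_k$. Let $\beta_k$ be the number of wrong votes used in $\boldsymbol w_k$. We claim that

$$
\|\boldsymbol w_k\|^2\le\rho_k,\qquad \boldsymbol u^\top\boldsymbol w_k\ge\gamma-4g_k\beta_k/A.\tag{8}
$$

A correct vote gives $\widehat y\,\boldsymbol u^\top\boldsymbol x_t\ge\gamma$, and a wrong one gives at least $\gamma-2$. So (8) holds for $k=0$, since $\rho_0=1$ and $4g_0=8\gamma^2>2/3$. At an update,

$$
\begin{aligned}
\|\boldsymbol w_{k+1}\|^2&\le(1-\eta_k)^2\rho_k+2\eta_k(1-\eta_k)\tau_k+\eta_k^2\\
&=\rho_k-\eta_kg_k+\eta_k^2(1+g_k-\rho_k)\;\le\;\rho_k-\eta_kg_k/2\;\le\;\rho_{k+1}.
\end{aligned}
$$

Here we used $3\eta_k\le g_k/2$ and $\rho_k-\rho_{k+1}\le2(r_k-r_{k+1})\le\eta_kg_k/2$. Moreover,

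$$
\boldsymbol u^\top\boldsymbol w_{k+1}\ge\gamma-(1-\eta_k)\frac{4g_k\beta_k}A-\frac{2g_k}A(\beta_{k+1}-\beta_k).
$$

By (7), both $(1-\eta_k)g_k$ and $g_k/2$ are at most $g_{k+1}$. This proves (8).

In particular, $\boldsymbol u^\top\boldsymbol w_k\ge a:=\gamma-g_k/144>0$. Since $r_k+g_k\ge2\gamma^2>2/9$, we have

$$
\rho_k-a^2\le r_k^2+g_k/72\le(r_k+g_k/4)^2.
$$

Applying (2) with $\boldsymbol v=\boldsymbol u$ and $\boldsymbol z=-\mathrm{SGN}(\Delta_t)\boldsymbol x_t$ gives

$$
-\mathrm{SGN}(\Delta_t)\,\boldsymbol w_k^\top\boldsymbol x_t\le br_k-\gamma^2+\frac{g_k}4+\frac{g_k}{144}<\tau_k .
$$

So, after the initialization, every instance with $\Delta_t>0$ is forwarded, and every forwarded instance with $\Delta_t<0$ causes an update. The inequality is strict, so updates cease once $r_k=0$.

By (7), a step with $r_{k+1}>0$ has $\int_{r_{k+1}}^{r_k}g^{-2}\ge1/(16A)$, while $\int_0^bg^{-2}\le\frac\pi2\kappa^{-3/2}$. There are thus at most $1+8\pi A\kappa^{-3/2}$ updates. The regret is at most $3A+2+8\pi A\kappa^{-3/2}$, and $\kappa\ge\frac32(\gamma-1/3)$.

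Now let $\gamma\le1/3$. Put

$$
\boldsymbol a_\pm=(\boldsymbol e_0\pm\sqrt2\,\boldsymbol e_1)/\sqrt3,\qquad \boldsymbol c_\pm=(\boldsymbol e_0\pm\sqrt2\,\boldsymbol e_2)/\sqrt3,\qquad \boldsymbol u_\pm=-\boldsymbol a_\mp .
$$

Under $\boldsymbol u_\pm$, the instance $\boldsymbol a_\pm$ has margin $1/3$ and $\boldsymbol a_\mp$ has margin $-1$. Both $\boldsymbol c_+$ and $\boldsymbol c_-$ have margin $-1/3$ under either target.

The adversary can compute the halfspace of a deterministic filter from the past. If it contains $\boldsymbol c_+$ or $\boldsymbol c_-$, the adversary presents that instance. Otherwise, since $\boldsymbol a_++\boldsymbol a_-=\boldsymbol c_++\boldsymbol c_-$, it misses $\boldsymbol a_+$ or $\boldsymbol a_-$, and the adversary presents that one. Ties are broken in a fixed way. Only labels of $\boldsymbol c_\pm$ are ever seen, so the interaction has the same law under both targets. Each round costs $1/3$ under at least one of them. The two regrets therefore sum to at least $n/3$. $\square$

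By Theorems 2 and 4, the bound for COUNT-FIL is within a constant factor of the minimax regret as $n\to\infty$, uniformly for $\gamma>1/3$ bounded away from $1$.

### 4.3 Filtering without a margin

At the critical margin, the relevance probabilities on the two sides of the gap are $1/3$ and $2/3$. We now show that what matters is their ratio. This also covers streams in which some instances lie arbitrarily close to the decision boundary.

For unit vectors, $\pi_{\boldsymbol v}(\boldsymbol x)=\|\boldsymbol v+\boldsymbol x\|^2/4$, so a relevance probability is a squared distance. The geometric step below adapts the argument behind the factor $\sqrt2$ for streaming farthest-neighbor queries [2, 10].

**Theorem 6** *Let $0<p<q<1$. If $\varepsilon=q-2p>0$, there is a deterministic filter, depending on $p$, $q$ and $n$, with the following guarantee on every adaptive stream. With probability at least $1-1/n$, it forwards all instances with $\pi_{\boldsymbol u}\ge q$ and only $O(\varepsilon^{-6}\ln n)$ instances with $\pi_{\boldsymbol u}\le p$. If $q\le2p$, every filter makes at least $\lfloor\sqrt n\rfloor/(8+\mathrm{kl}(p,q))$ expected $(p,q)$-errors for some target and fixed stream.*

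*Proof.* Let $q\le2p$, $\alpha=|2p-1|$ and $k=\lfloor\sqrt n\rfloor$. For $1\le i\le k$ define

$$
\boldsymbol a_i=\sqrt\alpha\,\boldsymbol e_0+\sqrt{1-\alpha}\,\boldsymbol e_i,\qquad \boldsymbol u_0=\mathrm{SGN}(2p-1)\sqrt\alpha\,\boldsymbol e_0,\qquad \boldsymbol u_i=\boldsymbol u_0+\frac{2(q-p)}{\sqrt{1-\alpha}}\,\boldsymbol e_i .
$$

The targets have norm at most $1$, because $2(q-p)\le2\min\{p,1-p\}=1-\alpha$. Complete them to unit vectors along $\boldsymbol e_{k+1}$ and apply Lemma 3.

Now let $\varepsilon=q-2p>0$. The filter stores all forwarded examples. It runs the experts of Lemma 1 on the extended vectors $(\boldsymbol\xi_j,1)$, with $T=n$ and $M=\lfloor640/\varepsilon^2\rfloor$. Let $S_h$ be the set of stored indices with $h_j=1$, and let $\Lambda=\ln(2n^2(n+1)^M)$. Call a unit vector $\boldsymbol v$ *plausible* if

$$
\Big|\sum_{j\in S_h}(y_j-\boldsymbol v^\top\boldsymbol\xi_j)\Big|\le\sqrt{2|S_h|\Lambda}\qquad\text{for every expert }h.
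$$

The filter forwards $\boldsymbol x_t$ if and only if some plausible $\boldsymbol v$, called its *witness*, has $\pi_{\boldsymbol v}(\boldsymbol x_t)\ge q$.

Membership of $j$ in $S_h$ is decided before $y_j$ is seen. Apply the Azuma–Hoeffding inequality to the first $s$ members of $S_h$, and take a union bound over $h$ and $s\le n$. This shows that $\boldsymbol u$ is always plausible with probability at least $1-1/n$. We assume this event. Then all instances with $\pi_{\boldsymbol u}\ge q$ are forwarded.

Let $\boldsymbol v$ be plausible, and put $\delta_j=(\boldsymbol v-\boldsymbol u)^\top\boldsymbol\xi_j$. The vector $(\boldsymbol v-\boldsymbol u,-3\varepsilon/8)$ has squared norm at most $5$. It separates the indices with $\delta_j\ge\varepsilon/2$ from those with $\delta_j\le\varepsilon/4$, with margin $\varepsilon/8$. By Lemma 1, some $S_h$ contains all of the former and none of the latter. For this expert,

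$$
|S_h|\,\varepsilon/4\le\sum_{j\in S_h}\delta_j\le2\sqrt{2|S_h|\Lambda}.
$$

Hence at most $\beta'=\lfloor128\Lambda/\varepsilon^2\rfloor$ stored instances have $\pi_{\boldsymbol v}\ge\pi_{\boldsymbol u}+\varepsilon/4$. We can therefore color the forwarded instances with $\pi_{\boldsymbol u}\le p$ greedily, with $\beta'+1$ colors, so that the witness $\boldsymbol v$ of each has $\pi_{\boldsymbol v}\le p+\varepsilon/4$ on all earlier instances of its color.

Fix a color. Let $\boldsymbol x$ be a member other than the first, with witness $\boldsymbol v$. Take any distribution on the earlier members, with mean $\boldsymbol c$ and variance $\nu=1-\|\boldsymbol c\|^2$. Averaging their squared distances to $-\boldsymbol v$ gives $\|\boldsymbol v+\boldsymbol c\|^2+\nu\le4p+\varepsilon$. Also,

$$
4q\le\|\boldsymbol v+\boldsymbol x\|^2\le2\|\boldsymbol v+\boldsymbol c\|^2+2\|\boldsymbol x-\boldsymbol c\|^2 .
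$$

Together these give $\|\boldsymbol x-\boldsymbol c\|^2\ge\nu+\varepsilon$. Mixing in $\boldsymbol x$ with weight $\eta=\varepsilon/4$ produces a distribution of variance

$$
(1-\eta)\nu+\eta(1-\eta)\|\boldsymbol x-\boldsymbol c\|^2\ge\nu+\eta\varepsilon-2\eta^2=\nu+\varepsilon^2/8 .
$$

Variances never exceed $1$, so each color has at most $1+8/\varepsilon^2$ members. The total is at most $(\beta'+1)(1+8/\varepsilon^2)=O(\varepsilon^{-6}\ln n)$. $\square$

Take $q=1/2$ and any $p<1/4$. On every stream, the regret of this filter is $O((1/4-p)^{-6}\ln n)$ plus at most the expected number of instances whose relevance probability lies strictly between $p$ and $1/2$. No margin is required on the relevant side.
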